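\documentclass[aip,amsmath,amssymb,reprint]{revtex4-2}
\usepackage{bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\lal}{\lambda_{\mathrm{l}}}
\newcommand{\lan}{\lambda_{\mathrm{n}}}
\begin{document}

\title{A short proof of small-gain stabilization and coupling sign reversal under unstable delayed feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Novi\v{c}enko and Ratas found that delayed feedback with one weakly unstable auxiliary variable can keep a limit cycle stable while reversing the sign of its effective coupling. We give a short proof of their stabilization result. The setting is a smooth single-input single-output oscillator with an exponentially stable cycle, a delay equal to its period, and small values of the gain and of the added Floquet exponent. In this range one real multiplier decides stability. We show that its difference from one equals, up to a positive factor, the value of a conserved linear functional on the trivial Floquet mode. The proof compares these two quantities as functions of the added exponent, and needs neither an auxiliary proportional feedback system nor expansions of Floquet modes. It follows that stabilization at small gain is possible if and only if the product of one control coefficient and two explicit integrals is positive. The same functional gives the threshold gain and the negative factor that multiplies the phase response curve.
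\end{abstract}

\maketitle

\begin{quotation}
Whether two weakly interacting clocks end up ticking together or in alternation depends on how each of them responds to a small push. A controller that turns every advance of the phase into a delay can therefore exchange the two outcomes. Such a controller can be built from a delay line and a slowly growing auxiliary signal. The signal detunes the clock, the delay line detects the detuning, and feeding this measurement back can suppress the growth. For slow growth and weak feedback, we show that the sign of a single conserved number determines both whether the loop is stable and whether the response of the clock is reversed.
\end{quotation}

\section{\label{sec:intro}Introduction}

The synchronization of weakly coupled oscillators is governed by their phase response curves (PRCs)~\cite{Kuramoto,Nakao}, a notion that also applies to delay equations~\cite{NP12a,Kotani}. Delayed feedback control (DFC)~\cite{Pyr92} with a delay equal to the period multiplies the PRC by a constant $\alpha$~\cite{NP12a,NP12b}, and so rescales the coupling strength~\cite{Nov15}. For an initially stable cycle, however, $\alpha<0$ forces instability. This is a case of the odd-number limitation~\cite{Nakajima}, in the form proved for autonomous systems by Hooton and Amann~\cite{HA}.

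Novi\v{c}enko and Ratas~\cite{NR} avoided the obstruction with the unstable controller of Pyragas~\cite{Pyr01}. Their main theoretical result (Sec.~III of Ref.~\cite{NR}) concerns an added variable with a small positive Floquet exponent $\Lambda$. It gives necessary and sufficient conditions for stabilization at a gain of order $\Lambda$, together with the threshold gain. Following Refs.~\cite{Pyr02,PN13}, they pass to an auxiliary system with proportional feedback and expand two of its Floquet branches. They then evaluate left and right Floquet modes in the singular limit $\Lambda\to0$, and identify the branch that crosses zero by matching slopes.

Here we prove this result, for the full $2\times2$ control matrix, without those steps. After the trivial mode is factored out, only one multiplier $\mu$ remains near one. A conservation law supplies an explicit number $D$ that vanishes whenever $\mu=1$. At zero gain both $\mu-1$ and $D$ equal $\ee^{\Lambda T}-1$, where $T$ is the period. At small gain they therefore have the same zero and nearly the same slope \emph{as functions of $\Lambda$}, so their ratio is nearly one. No derivative with respect to the gain has to be computed.

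Several ingredients are known. The conserved quantity is the classical bilinear form for delay equations~\cite{HVL}, which also normalizes the PRC~\cite{NP12a,Kotani}. The number $D$ is a multiple of the factor $\alpha^{-1}$ in the instability criterion that Hooton and Amann obtained by expanding a characteristic determinant~\cite{HA}. That the trivial multiplier degenerates at $\alpha^{-1}=0$ was noted in Refs.~\cite{PN13,NR}. De Wolff and Schneider~\cite{dWS} observed that DFC preserves the periodic solutions of the linearized equation, which we use in Sec.~\ref{sub:crit}. They also related the criterion of Ref.~\cite{HA} to algebraic multiplicity. Other stabilization results concern rotating waves near Hopf and fold bifurcations~\cite{Fiedler07,Fiedler08}, or extended feedback with impulsive gains~\cite{Sieber}. What we add is the comparison in $\Lambda$, which turns these ingredients into a short proof of both necessity and sufficiency.

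Section~\ref{sec:prob} sets up the problem, and Sec.~\ref{sec:main} states and proves the theorem. The criterion is evaluated for the Landau-Stuart oscillator in Sec.~\ref{sec:ls}, and Sec.~\ref{sec:conc} concludes. The two textbook facts used in the stability proof are stated in the Appendix.

\section{\label{sec:prob}Problem formulation}

\subsection{Oscillator in the absence of control}

Consider an oscillator with scalar input $r$ and scalar output $s$,
\begin{equation}
\dot{\mathbf{x}}=\mathbf{f}(\mathbf{x},r),\qquad s=g(\mathbf{x}),\qquad \mathbf{x}\in\mathbb{R}^n,
\label{eq:osc}
\end{equation}
where $\mathbf{f}$ and $g$ are smooth. For $r=0$, let $\bm{\xi}(t)$ be a limit cycle of period $T$ whose Floquet multipliers (FMs) are $1,\mu_2,\ldots,\mu_n$, with $|\mu_j|<1$ for $j\geq2$. Along the cycle put
\begin{equation}
\mathbf{A}=\partial_{\mathbf{x}}\mathbf{f}(\bm{\xi},0),\quad
\mathbf{p}=\partial_r\mathbf{f}(\bm{\xi},0),\quad
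\mathbf{q}=\nabla g(\bm{\xi}).
\end{equation}
We write $\sigma(t)=g(\bm{\xi}(t))$ for the output and $\bar\sigma$ for its mean. Note that $\dot\sigma=\mathbf{q}^\top\dot{\bm{\xi}}$.

The PRC $\mathbf{v}(t)$ is the $T$-periodic solution of
\begin{equation}
\dot{\mathbf{v}}^\top=-\mathbf{v}^\top\mathbf{A},\qquad \mathbf{v}^\top\dot{\bm{\xi}}=1,
\end{equation}
and we abbreviate $P=\mathbf{v}^\top\mathbf{p}$. In the linear approximation, a force $\varepsilon\mathbf{F}(t)$ of finite duration shifts the oscillation in time by $\varepsilon\int\mathbf{v}^\top\mathbf{F}\,\dd t$. In a network this force is the coupling term. Replacing $\mathbf{v}$ by $\alpha\mathbf{v}$ thus replaces the coupling strength $\varepsilon$ by $\alpha\varepsilon$ in the first-order phase equation of the oscillator.

\subsection{Oscillator under unstable delayed feedback}

Write $\Delta h(t)=h(t-T)-h(t)$ for any signal $h$. The controller of Ref.~\cite{NR} is
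\begin{subequations}
\label{eq:ctrl}
\begin{align}
\dot w&=(\lal+\lan s)\,w+\kappa\,(\tilde K_{21}\Delta s+\tilde K_{22}\Delta w),\\
r&=w+\kappa\,(\tilde K_{11}\Delta s+\tilde K_{12}\Delta w),
\end{align}
\end{subequations}
with gain $\kappa$ and a real matrix $\tilde{\mathbf{K}}$. The target orbit $(\mathbf{x},w)=(\bm{\xi},0)$ solves Eqs.~(\ref{eq:osc}) and (\ref{eq:ctrl}) for all parameter values. We call it \emph{stable} if it is orbitally exponentially stable.

Define a constant $\Lambda$ and a positive $T$-periodic function $E$ by
\begin{equation}
\Lambda=\lal+\lan\bar\sigma,\quad
E(t)=\exp\Big[\lan\!\int_0^t(\sigma-\bar\sigma)\,\dd u\Big].
\end{equation}
Then $\lal+\lan\sigma=\Lambda+\dot E/E$, so $\Lambda$ is the Floquet exponent of the added variable at $\kappa=0$. We vary $\Lambda$ through $\lal$, which leaves $E$ unchanged. The result involves the integrals
\begin{equation}
I_1=\int_0^T\frac{\dot\sigma}{E}\,\dd t,\qquad I_2=\int_0^T PE\,\dd t .
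\label{eq:I}
\end{equation}
The integrals of Ref.~\cite{NR} contain extra factors $\ee^{\mp\Lambda t}$ and differ from these by $\OO(\Lambda)$.

\section{\label{sec:main}Stability and phase response of one controlled oscillator}

Reference~\cite{NR} singles out two requirements,
\begin{equation*}
\text{(i)}\ \ \tilde K_{21}\neq0,\qquad\qquad\text{(ii)}\ \ \lan\neq0 .
\end{equation*}
It finds them necessary for stabilization at small gain as $\Lambda\to+0$. It finds them sufficient provided that $I_1$ and $I_2$ do not vanish and the sign of $\tilde K_{21}$ is chosen suitably. These claims are contained in the following statement.

\medskip
\noindent\textbf{Theorem.} \emph{Under the assumptions of Sec.~\ref{sec:prob}, fix $\lan$ and $\tilde{\mathbf{K}}$, and let $b(\Lambda)=\tilde K_{21}I_1I_2+\OO(\Lambda)$ be the function defined in Eq.~(\ref{eq:b}). There are $\delta>0$ and $\rho<1$ such that the following holds for $0<\Lambda<\delta$ and $0\leq\kappa<\delta$.}

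(a) \emph{Apart from one copy of the trivial FM, the target orbit has exactly one FM $\mu$ outside the disk $|z|<\rho$. It is real, and}
\begin{equation}
\mu-1=\big(\ee^{\Lambda T}-1-\kappa b\big)\,\big[1+\OO(\kappa)\big].
\label{eq:main}
\end{equation}
\emph{The error is uniform in $\Lambda$, and the last factor is positive.}

(b) \emph{If $\tilde K_{21}I_1I_2\leq0$, the orbit is unstable. This includes all cases where} (i) \emph{or} (ii) \emph{fails.}

(c) \emph{If $\tilde K_{21}I_1I_2>0$, the orbit is unstable for $\kappa<\kappa^*$ and stable for $\kappa>\kappa^*$, where}
\begin{equation}
\kappa^*=\frac{\ee^{\Lambda T}-1}{b}=\frac{\Lambda T}{\tilde K_{21}I_1I_2}+\OO(\Lambda^2).
\label{eq:thr}
\end{equation}

(d) \emph{In the stable case of} (c)\emph{, the PRC for forces acting on $\mathbf{x}$ is $\alpha\mathbf{v}$, with}
\begin{equation}
\alpha=\frac{1}{1-\kappa/\kappa^*}<0 .
\label{eq:alpha}
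\end{equation}

Since $\delta$ does not depend on $\Lambda$, the stability interval $(\kappa^*,\delta)$ in (c) is nonempty for all small $\Lambda>0$.

Part (a) is proved in Secs.~\ref{sub:quot}--\ref{sub:crit}, where $\Lambda$ and $\kappa$ may have either sign. Parts (b) and (c) are read off in Sec.~\ref{sub:ns}, and (d) in Sec.~\ref{sub:prc}. Section~\ref{sub:sum} collects consequences and limitations.

\subsection{\label{sub:quot}Removal of the trivial Floquet multiplier}

A small deviation $\mathbf{Y}=(\mathbf{y},w)$ from the target orbit, written as a column, obeys
\begin{equation}
\dot{\mathbf{Y}}=\mathbf{J}(t)\mathbf{Y}+\kappa\mathbf{B}(t)\,\Delta\mathbf{Y},
\label{eq:lin}
\end{equation}
with the $T$-periodic matrices
\begin{equation*}
\mathbf{J}=\begin{pmatrix}\mathbf{A}&\mathbf{p}\\ \mathbf{0}^\top&\Lambda+\dot E/E\end{pmatrix},\quad
\mathbf{B}=\begin{pmatrix}\tilde K_{11}\mathbf{p}\mathbf{q}^\top&\tilde K_{12}\mathbf{p}\\ \tilde K_{21}\mathbf{q}^\top&\tilde K_{22}\end{pmatrix}.
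\end{equation*}
The FMs are the nonzero eigenvalues of the operator $M$ that advances a history $\phi\in X=C([-T,0],\mathbb{R}^{n+1})$ by one period. Let $\bm{\Psi}$ be the fundamental matrix of $\mathbf{J}-\kappa\mathbf{B}$ with $\bm{\Psi}(0)=\mathbf{I}$. For $0\leq t\leq T$,
\begin{equation*}
(M\phi)(t-T)=\bm{\Psi}(t)\Big[\phi(0)+\kappa\!\int_0^t\!\bm{\Psi}^{-1}\mathbf{B}\,\phi(u-T)\,\dd u\Big].
\end{equation*}
Hence $M$ is compact and analytic in $(\Lambda,\kappa)$. At $\kappa=0$ it depends on $\phi$ only through $\phi(0)$, so its nonzero eigenvalues, with multiplicities, are those of the block triangular matrix $\bm{\Psi}(T)$. These are $1,\mu_2,\ldots,\mu_n$ and $\ee^{\Lambda T}$.

The trivial mode $\mathbf{U}=(\dot{\bm{\xi}},0)$ is a periodic solution of Eq.~(\ref{eq:lin}), and it is the same for all $\Lambda$ and $\kappa$. So $M$ acts on the fixed quotient space $X/\mathbb{R}\mathbf{U}$, where it has the same FMs less one copy of $1$. At $\Lambda=\kappa=0$ the eigenvalue $1$ is \emph{simple} on the quotient, and the rest of the spectrum lies in a disk $|z|<\rho<1$. By fact (P) of the Appendix, for small $(\Lambda,\kappa)$ this eigenvalue continues to a real analytic simple eigenvalue $\mu(\Lambda,\kappa)$, while the rest stays in the disk. Moreover,
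\begin{equation}
\mu(\Lambda,0)=\ee^{\Lambda T}.
\label{eq:mu0}
\end{equation}

\subsection{\label{sub:Q}A conserved quantity}

Put $m=\ee^{\Lambda T}-1$ and
\begin{equation}
\eta(t)=-\frac{\ee^{-\Lambda t}}{E(t)}\int_t^{t+T}\ee^{\Lambda u}E(u)P(u)\,\dd u .
\end{equation}
This function is $T$-periodic and analytic in $\Lambda$, and it satisfies $\dot\eta=-(\Lambda+\dot E/E)\,\eta-mP$. Therefore $\mathbf{V}=(m\mathbf{v},\eta)$ is a periodic solution of $\dot{\mathbf{V}}^\top=-\mathbf{V}^\top\mathbf{J}$. Along any solution of Eq.~(\ref{eq:lin}), the quantity
\begin{equation}
Q=\mathbf{V}^\top(t)\mathbf{Y}(t)+\kappa\int_{t-T}^{t}\mathbf{V}^\top\mathbf{B}\mathbf{Y}\,\dd u
\label{eq:Q}
\end{equation}
is constant, because the two terms have derivatives $\kappa\mathbf{V}^\top\mathbf{B}\Delta\mathbf{Y}$ and $-\kappa\mathbf{V}^\top\mathbf{B}\Delta\mathbf{Y}$. Regarding $Q$ at $t=0$ as a linear functional of the history, we get $Q[M\phi]=Q[\phi]$ by periodicity.

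The value of $Q$ on the trivial mode is
\begin{equation}
D(\Lambda,\kappa)\equiv Q[\mathbf{U}]=m-\kappa b,
\label{eq:D}
\end{equation}
where
\begin{equation}
b(\Lambda)=-\int_0^T\big(\tilde K_{11}mP+\tilde K_{21}\eta\big)\,\dot\sigma\,\dd t .
\label{eq:b}
\end{equation}
At $\Lambda=0$ we have $m=0$ and $\eta=-I_2/E$. Thus $b(0)=\tilde K_{21}I_1I_2$.

\subsection{\label{sub:crit}The critical Floquet multiplier}

We first show that
\begin{equation}
\mu=1\quad\Longrightarrow\quad D=0 .
\label{eq:imp}
\end{equation}
If $\mu=1$, there are a history $\phi\notin\mathbb{R}\mathbf{U}$ and a number $c$ with $M\phi=\phi+c\mathbf{U}$. Applying $Q$ gives $cD=0$, which settles the case $c\neq0$.

If $c=0$, the solution starting from $\phi$ is periodic. Then $\Delta\mathbf{Y}=0$ and $\dot{\mathbf{Y}}=\mathbf{J}\mathbf{Y}$, so $w=w(0)\ee^{\Lambda t}E$. Here $w(0)\neq0$, since otherwise $\mathbf{y}$ would be a $T$-periodic solution of $\dot{\mathbf{y}}=\mathbf{A}\mathbf{y}$ and $\phi$ would be a multiple of $\mathbf{U}$. Periodicity of $w$ now gives $\Lambda=0$. Integrating $\dd(\mathbf{v}^\top\mathbf{y})/\dd t=w(0)PE$ over a period gives $I_2=0$. Hence $m=b=0$, and again $D=0$.

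Now fix a small $\kappa$, and regard $\mu-1$ and $D$ as functions of $\Lambda$. By Eqs.~(\ref{eq:mu0}) and (\ref{eq:D}) and analyticity, both have the derivative
\begin{equation}
T\ee^{\Lambda T}\,[1+\OO(\kappa)],
\end{equation}
uniformly for small $\Lambda$. By the implicit function theorem, $\mu-1$ vanishes at some $\Lambda_0=\OO(\kappa)$. By Eq.~(\ref{eq:imp}), $D$ vanishes there too. Integrating from $\Lambda_0$, we find that each of the two functions has the form $(\ee^{\Lambda T}-\ee^{\Lambda_0T})[1+\OO(\kappa)]$. Therefore $\mu-1=D\,[1+\OO(\kappa)]$, which proves (a).

\subsection{\label{sub:ns}Necessity and sufficiency of the conditions}

By (a) and fact (S) of the Appendix, the orbit is unstable when $D>0$ and stable when $D<0$. Below we decrease $\delta$ as needed.

Integration by parts, with $\dot E=\lan(\sigma-\bar\sigma)E$, gives
\begin{equation}
I_1=\lan\int_0^T\frac{(\sigma-\bar\sigma)^2}{E}\,\dd t .
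\label{eq:I1}
\end{equation}
So $\tilde K_{21}I_1I_2=0$ if (i) or (ii) fails. Whenever $\tilde K_{21}I_1I_2\leq0$, we have $b\leq L\Lambda$ with a constant $L>0$. Then $D\geq\Lambda(T-\kappa L)>0$ for $\kappa<T/L$, which proves (b).

If $\tilde K_{21}I_1I_2>0$, then $b>0$ for small $\Lambda$, and $D=b\,(\kappa^*-\kappa)$. This proves (c).

\subsection{\label{sub:prc}Phase response curve}

Assume the stable case of (c). Add a continuous force $\mathbf{F}(t)\in\mathbb{R}^{n+1}$ of finite duration to Eq.~(\ref{eq:lin}), and start from a zero history. The differentiation of Eq.~(\ref{eq:Q}) now gives $\dot Q=\mathbf{V}^\top\mathbf{F}$.

The FM $1$ is simple and all the others are inside the unit circle. So after the force ends, $\mathbf{Y}$ converges to $\theta\mathbf{U}$ for some number $\theta$, which is the resulting time shift. Evaluating $Q$ in this limit yields
\begin{equation}
\theta D=\int\mathbf{V}^\top\mathbf{F}\,\dd t .
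\end{equation}
The PRC of the controlled system is therefore $\mathbf{V}/D$. Its first $n$ components are $(m/D)\mathbf{v}$, and $m/D=(1-\kappa/\kappa^*)^{-1}$. This proves (d) and completes the proof of the theorem.\hfill$\square$

\subsection{\label{sub:sum}Summary and limitations}

Equation~(\ref{eq:I1}) removes one of the nondegeneracy assumptions of Ref.~\cite{NR}: if the output is not constant on the cycle, then $I_1$ has the sign of $\lan$. The criterion for small-gain stabilization is then simply
\begin{equation}
\tilde K_{21}\lan I_2>0 .
\end{equation}
The integral $I_2$ is an entire function of $\lan$. Unless it vanishes identically, the criterion holds for every $\lan$ outside a discrete set, with a suitable sign of $\tilde K_{21}$.

The associated formulas of Ref.~\cite{NR} follow directly. The exact threshold in Eq.~(\ref{eq:thr}) equals $-1/(\tilde K_{11}C_{11}+\tilde K_{21}C_{21})$, where $C_{11}=\int_0^TP\dot\sigma\,\dd t$ and $C_{21}=m^{-1}\int_0^T\eta\dot\sigma\,\dd t$. By Eq.~(\ref{eq:main}), the exponent $T^{-1}\ln\mu$ has the slope $-\tilde K_{21}I_1I_2/T+\OO(\Lambda)$ at $\kappa=0$. The gain $\kappa=2\kappa^*$ gives $\alpha=-1$. A delay $\tau$ close to $T$ acts, to first order, as the force $\kappa(T-\tau)\mathbf{B}\mathbf{U}$. Integrated against $\mathbf{V}/D$, this force gives the time shift $(1-\alpha)(T-\tau)$ per period, which is the frequency correction of Ref.~\cite{NR}.

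Two variants occur in Ref.~\cite{NR}. First, $\lan$ may vary by $\OO(\Lambda)$ as $\Lambda\to+0$. All our objects are analytic in $\lan$, so Eq.~(\ref{eq:main}) is locally uniform in it, and only the $\OO(\Lambda)$ term of $b$ is affected. Second, $s$ may be replaced by a smooth function of $s$ in the factor $\lal+\lan s$. This changes only the definitions of $\Lambda$ and $E$. The theorem and its proof remain valid, except that Eq.~(\ref{eq:I1}) is no longer available; $\lan=0$ still gives $E=1$ and $I_1=0$.

The theorem is local. We do not estimate $\delta$, and we make no claim about larger gains or about nonlinear stability at $\kappa=\kappa^*$. Part (d) is a statement about linear response, so its use for networks requires $\varepsilon\to0$ at fixed $\Lambda$ and $\kappa$. The additional periodic orbit and the applications with adaptive delay in Ref.~\cite{NR} are separate from this theorem and are not treated here.

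\section{\label{sec:ls}Demonstration on the Landau-Stuart oscillator}

For the Landau-Stuart oscillator with frequency $\Omega$, the cycle is $\bm{\xi}=(\cos\Omega t,\sin\Omega t)$ and the PRC is $\mathbf{v}=\Omega^{-1}(-\sin\Omega t,\cos\Omega t)$. Take $s=x_1$. Then $\Lambda=\lal$ and $E=\exp[(\lan/\Omega)\sin\Omega t]$. Put
\begin{equation}
\beta=\frac{1}{2\pi}\int_0^{2\pi}\sin\varphi\;\ee^{(\lan/\Omega)\sin\varphi}\,\dd\varphi .
\end{equation}
This is the modified Bessel function of order one at $\lan/\Omega$, and it is nonzero for $\lan\neq0$.

If $r$ is added to the equation for $x_1$, then $I_1=2\pi\beta$ and $I_2=-2\pi\beta/\Omega^2$. Every $\lan\neq0$ therefore works with $\tilde K_{21}=-1$, and
\begin{equation}
\kappa^*=\frac{\Lambda\Omega}{2\pi\beta^2}+\OO(\Lambda^2).
\end{equation}
As a consistency check, take $\Omega=0.159161$, $\lal=0.01$ and $\lan=-0.2$, as in Sec.~V~A of Ref.~\cite{NR}. The leading term is $4.4\times10^{-4}$, half of the gain used there to obtain $\alpha=-1$.

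If $r$ is added to the equation for $x_2$ instead, then $I_2=0$ for every $\lan$, as noticed in Ref.~\cite{NR}. Part (b) shows that small-gain stabilization is then impossible for small $\Lambda>0$. Thus the assumption $I_2\neq0$ cannot be dropped.

\section{\label{sec:conc}Conclusions and discussion}

For small gain and a small added exponent, the stability and the phase response under the controller~(\ref{eq:ctrl}) are both governed by the number $D=m-\kappa b$. The critical multiplier is $\mu=1+D\,[1+\OO(\kappa)]$, and the PRC factor is $\alpha=m/D$. This explains why stabilization and sign reversal begin at the same gain. In the stable range it also gives
\begin{equation}
|\alpha|\,(1-\mu)=(\ee^{\Lambda T}-1)\,[1+\OO(\kappa)].
\end{equation}
At fixed $\Lambda$, a strongly negative effective coupling therefore comes with a proportionally slow return to the cycle.

\appendix*
\section{Standard results used in the proof}

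(P) \emph{Perturbation of a simple eigenvalue} (Ref.~\cite{Kato}, Secs.~IV.3 and VII.1). Let $N(a)$ be bounded operators on a real Banach space, analytic in norm in finitely many real parameters $a$ near $0$. Suppose that the spectrum of $N(0)$ consists of the algebraically simple eigenvalue $1$ and a part in $|z|<\rho<1$. Then, for small $a$, the spectrum of $N(a)$ consists of an algebraically simple eigenvalue $\mu(a)$, with $\mu(0)=1$, and a part in $|z|<\rho$. The function $\mu(a)$ is analytic in all parameters, because its spectral projection is a contour integral of the resolvent. It is real, because the spectrum is symmetric under conjugation.

(S) \emph{Linearized stability} (Ref.~\cite{HVL}, Chap.~10; Ref.~\cite{Diekmann}, Chap.~XIV). Consider a nonconstant periodic orbit of a smooth autonomous retarded delay equation. If its FM $1$ is algebraically simple and all other FMs have modulus less than one, the orbit is orbitally exponentially stable with asymptotic phase. If some FM has modulus greater than one, the orbit is unstable.

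\section*{Data Availability}
No data were generated for this work.

\begin{thebibliography}{99}
\bibitem{Kuramoto} Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence} (Springer, Berlin, 1984).
\bibitem{Nakao} H. Nakao, Contemp. Phys. \textbf{57}, 188 (2016).
\bibitem{NP12a} V. Novi\v{c}enko and K. Pyragas, Physica D \textbf{241}, 1090 (2012).
\bibitem{Kotani} K. Kotani, I. Yamaguchi, Y. Ogawa, Y. Jimbo, H. Nakao, and G. B. Ermentrout, Phys. Rev. Lett. \textbf{109}, 044101 (2012).
\bibitem{Pyr92} K. Pyragas, Phys. Lett. A \textbf{170}, 421 (1992).
\bibitem{NP12b} V. Novi\v{c}enko and K. Pyragas, Phys. Rev. E \textbf{86}, 026204 (2012).
\bibitem{Nov15} V. Novi\v{c}enko, Phys. Rev. E \textbf{92}, 022919 (2015).
\bibitem{Nakajima} H. Nakajima, Phys. Lett. A \textbf{232}, 207 (1997).
\bibitem{HA} E. W. Hooton and A. Amann, Phys. Rev. Lett. \textbf{109}, 154101 (2012).
\bibitem{NR} V. Novi\v{c}enko and I. Ratas, ``Unstable delayed feedback control to change sign of coupling strength for weakly coupled limit cycle oscillators,'' arXiv:2010.07876.
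\bibitem{Pyr01} K. Pyragas, Phys. Rev. Lett. \textbf{86}, 2265 (2001).
\bibitem{Pyr02} K. Pyragas, Phys. Rev. E \textbf{66}, 026207 (2002).
\bibitem{PN13} K. Pyragas and V. Novi\v{c}enko, Phys. Rev. E \textbf{88}, 012903 (2013).
\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations} (Springer, New York, 1993).
\bibitem{dWS} B. de Wolff and I. Schneider, ``Geometric invariance of determining and resonating centers: Odd- and any-number limitations of Pyragas control,'' arXiv:2103.09168.
\bibitem{Fiedler07} B. Fiedler, V. Flunkert, M. Georgi, P. H\"ovel, and E. Sch\"oll, Phys. Rev. Lett. \textbf{98}, 114101 (2007).
\bibitem{Fiedler08} B. Fiedler, S. Yanchuk, V. Flunkert, P. H\"ovel, H.-J. W\"unsche, and E. Sch\"oll, Phys. Rev. E \textbf{77}, 066207 (2008).
\bibitem{Sieber} J. Sieber, ``Generic stabilizability for time-delayed feedback control,'' arXiv:1508.05671.
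\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. (Springer, Berlin, 1976).
\bibitem{Diekmann} O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel, and H.-O. Walther, \emph{Delay Equations: Functional-, Complex-, and Nonlinear Analysis} (Springer, New York, 1995).
\end{thebibliography}

\end{document}
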